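# STORING EACH VECTOR ONCE: CODED IVF INDICES WITH CONSTANT SCAN OVERHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An inverted-file (IVF) index can reach high recall faster when each vector is placed in several lists. The extra entries are stored either as copies, which multiply the memory, or as pointers, which turn a contiguous scan into one random access per vector. We show that coding removes this trade-off asymptotically. Fix $r\ge 1$ and $\varepsilon,\delta>0$, and let $n$ be large. Every placement of $n$ vectors with at most $rn$ list entries can be stored as one unmodified copy of the vectors, $\varepsilon n$ XORs of vectors, and $O(rn/\delta^2)$ words of tables. Each list is then recovered exactly from at most $n^\delta$ contiguous reads, whose total length is a *constant* times the length of the list. Without coding, some placements force a factor $\Omega(n^{1/2-\delta})$ in place of this constant, unless $rn/4$ vectors are stored. The constant depends only on $r,\varepsilon,\delta$, but is far too large for practice. We also prove that, for $r\ge2$ and $\delta<1/2$, it must be $\Omega(\varepsilon^{-1/2})$ under any encoding whose read positions do not depend on the stored contents.

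## 1 INTRODUCTION

Retrieval systems keep large collections of embedding vectors, and answer a query by finding the vectors closest to it. The IVF index (Sivic & Zisserman, 2003; Jégou et al., 2011) groups the vectors into lists and compares a query only with the members of a few of them. Much of its appeal comes from how it uses memory. It stores every vector once, and every list occupies one contiguous range.

Assigning a vector to several lists improves the trade-off between recall and query time (Chen et al., 2021; Sun et al., 2023). Query-aware IVF (Anonymous, 2027) learns this assignment from sample queries, and reports a median $1.63\times$ speed-up over the best IVF baseline. Its indices hold a median of 2.58 entries per vector, and as many as 21.4. That paper names two ways to store the entries, and each gives up one of the properties above:

1. With **copies**, a list is still one contiguous range, but memory grows with the number of entries.
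2. With **pointers**, each vector is stored once, but a list may need a separate random access for every member.

A cleverer arrangement of the copies does not help in general (Theorem 4.1). Two lists may have only one vector in common, and then a stretch of memory that is useful to one is almost useless to the other. In this work, we ask whether an index can nevertheless keep nearly the memory of pointers, scan nearly as little as with copies, and read in long contiguous runs.

> **Main Idea**: A list need not read the places where its own vectors are stored. A small number of stored XORs makes each vector computable from a constant number of other vectors. These can be chosen so that, taken over a whole list, they fill a few long contiguous ranges.

The answer is yes for every placement with a bounded average number of entries per vector (Theorem 3.5). Table 1 compares the options for lists of $\sqrt n$ vectors, the usual scale for IVF. The *scan overhead* is the amount of memory read divided by the size of the list.

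Table 1: Storing a placement with $rn$ entries in lists of size $\sqrt n$, for fixed $r,\varepsilon,\delta$. Pointers and coded IVF also keep $O(n)$ words of tables.

| layout | vectors stored | reads per list | scan overhead |
|---|---|---|---|
| copies | $rn$ | $1$ | $1$ |
| pointers | $n$ | $O(\sqrt n)$ | $O(1)$ |
| any uncoded layout, worst placement | fewer than $rn/4$ | $n^\delta$ | $\Omega(n^{1/2-\delta})$ |
| **coded IVF, every placement** | $(1+\varepsilon)n$ | $n^\delta$ | $O(1)$ |

Two points about the scope of the result deserve mention at the outset.

- **The placement must still be described.** Our tables take $O(rn/\delta^2)$ words, against $rn$ for pointers. They are a lower-order term when a vector has $\omega(\log n)$ bits.
- **The result is asymptotic.** The overhead is a constant, so the cost that query-aware IVF minimizes is preserved up to a constant factor. That constant is enormous, and we make no practical claim.

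**Summary of Contributions and Organization.** Section 2 defines the model. The rest of the paper gives the following.

- **Construction.** We reduce the storage of a placement to a bounded number of transpositions. We carry these out with a code whose addresses are computed modulo a power of three, while its contents are added modulo two (Sections 3.1 and 3.2).
- **Guarantees.** We obtain the last row of Table 1 for arbitrary list sizes and any prescribed order of the base vectors. As a consequence, orthogonal range reporting in fixed dimension takes $O(n^\delta+T/B)$ block transfers, for output size $T$ and block size $B$, from $1+\varepsilon$ copies of the data and $O(n)$ words (Section 3.3).
- **Lower bounds.** Coding is necessary for such a result. Even with coding, the overhead must grow as $\varepsilon\to0$ when read positions are independent of the contents (Section 4).

**Additional Related Work on Storage Layouts and Coding.** For IVF, Yang & Chen (2026) let two lists share blocks of vectors that belong to both. Uncoded layouts in general are the subject of indexability theory (Hellerstein et al., 2002), which Goswami et al. (2020) apply to nearest neighbors. Tao (2012) proves trade-offs for range reporting at constant redundancy even when the bits of a record may be stored separately, provided they are retrieved rather than computed. Iacono & Pătraşcu (2012) showed that dynamic dictionaries gain from not treating records as indivisible. Mittal & Raz (2021) propose transposition as a test case for the related notion of block rigidity. We know of no earlier layout with the guarantees in the last row of Table 1.

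Our ingredients have the following origins. Recovering a symbol from side information through a low-rank matrix is linear index coding (Bar-Yossef et al., 2011). The problem in Lemma 3.2 is a form of coded caching (Maddah-Ali & Niesen, 2014), where keeping the number of pieces small is a known difficulty (Shanmugam et al., 2017). The matrix we use comes from Frankl & Wilson (1981), and the dependence of such ranks on the field was exploited by Alon (1998) and Lubetzky & Stav (2009). The degree truncation in Lemma 3.3 follows Babai et al. (2003) and Croot et al. (2017); related arguments prove non-rigidity of matrices (Alman & Williams, 2017; Dvir & Edelman, 2019). Lemma 3.4 adapts the routing argument for Clos networks (Beneš, 1965).

## 2 PRELIMINARIES

**Placements.** There are $n$ base vectors and $t$ lists. A *placement* is a set $A\subseteq[n]\times[t]$, with lists $L_j=\{p:(p,j)\in A\}$, which we assume nonempty. A query $q$ scans the lists in a probe set $R_\ell(q)$ of size $\ell$. Following Anonymous (2027), the cost of $A$ under a query distribution is

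$$\mathrm{Cost}(A)=\mathbb E_q\sum_{j\in R_\ell(q)}|L_j|.$$

We take $A$ as given. The centroids and the computation of $R_\ell(q)$ are unchanged, and we leave them out of the accounting.

**Vectors and words.** A stored vector is an element of $\Sigma=\mathbb F_2^w$, and $+$ on $\Sigma$ is bitwise XOR. A *parity* is a stored XOR of base vectors. A *word* has $\lceil 2\log_2 n\rceil$ bits, and we assume that a vector is at least one word long. Running times count operations on words and on vectors.

### 2.1 LAYOUTS

A *layout* for $A$ encodes the contents of the $n$ vectors as a bit string, and has a decoder for each list. It must be correct for all contents in $\Sigma^n$. A *read* fetches one contiguous range of the string, and its length is measured in units of $w$ bits. The positions read for $L_j$ may depend on $A$ and $j$, but not on the contents.

A layout has *$k$ reads and scan overhead $C$* if every list $L_j$ is decoded from at most $k$ reads of total length at most $C|L_j|$. Reads from tables count toward both quantities.

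We will repeatedly force a system of linear equations to hold by changing a few entries.

**Observation 1.** *Let $\Gamma$ be a matrix over $\mathbb F_2$ with columns indexed by $\Omega$. There is a set $J\subseteq\Omega$ of size $\operatorname{rank}\Gamma$ such that every $X\in\Sigma^\Omega$ has a* patch $E\in\Sigma^\Omega$, *vanishing outside $J$, with $\Gamma(X+E)=0$. Each entry of $E$ is a fixed XOR of entries of $X$.*

Indeed, let $J$ index a basis of the columns, and solve $\Gamma E=\Gamma X$ in each of the $w$ bit positions.

## 3 CODED IVF

Write the lists one after another. Apart from repetitions, the result is a rearrangement of the base vectors, and each list is an interval of it. Our task is to give access to this rearrangement without storing it.

An *array* $X$ is a finite family of vectors, each a fixed XOR of base vectors, and $|X|$ is its number of entries. Its index set is divided into *pages* of a common size $\beta$. An array is not stored unless we say so. Fix a read length $b$ that divides all page sizes under consideration. We say that $X$ has **price** $a\ge1$ if

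$$\text{every page of $X$ can be computed from at most } a\beta/b \text{ reads, each of length at most } b. \tag{1}$$

Four rules follow from the definition.

- **(P1)** Merging pages into larger pages of a common size does not raise the price.
- **(P2)** If $X$ and $X'$ have the same pages and prices $a$ and $a'$, then $X+X'$ has price $a+a'$.
- **(P3)** Reordering the entries within each page raises the price by at most 1, if we store a table with one word per entry. A reordering given by a fixed formula is free.
- **(P4)** Suppose $E$ vanishes outside a set $J$ of positions known to the decoder. Storing these $|J|$ entries page by page, with one address word per page, gives $E$ price 2.

Pages will grow as the construction proceeds. By equation 1, the price bounds the scan overhead, while the number of reads also depends on the growth $\beta/b$. We must keep the price constant and the growth below $n^\delta$.

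### 3.1 EXCHANGING ONE DIGIT

Suppose every page holds equally many entries for each of $s$ destinations, and each destination wants all of its entries. Reading every page would multiply the price by $s$. We replace $s$ by a constant, using the following matrix.

**Lemma 3.1** (after Frankl & Wilson, 1981). *Let $m\ge4$ be a power of two. There is a set $V\subseteq\{\pm1\}^m$, whose size is a power of three and at most $2^{m-2}$, such that the matrix $\Gamma\in\mathbb F_2^{V\times V}$ given by*

$$\Gamma_{uv}=1\iff u=v\ \text{ or }\ \langle u,v\rangle=0$$

*has rank at most $12e^{-m/8}|V|$. Here the inner product is over the integers.*

**Lemma 3.2** (Exchange). *Let $m$ and $V$ be as above, let $s\ge3$ be a power of three, and put $g=|V|s^{m-2}$. Let $X(i,c,e)$ be an array indexed by $i\in[sg]$, $c\in\mathbb Z_s$ and $e$ in any finite set. Suppose $X$ has price $a$ when its pages are the sets with fixed $i$. After storing at most $24e^{-m/8}|X|$ parities and $2sg$ words, it has price $2^ma$ when its pages are the sets with fixed $c$.*

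The idea is to index entries by pairs $(v,z)\in V\times\mathbb Z_s^m$. An old page is a line in direction $v$, and the destination of $(v,z)$ is $\langle v,z\rangle$. So a destination wants a hyperplane, which meets each of these lines only once. After patching, however, the entry $(v,z)$ is the XOR of the entries $(u,z)$ with $u$ orthogonal to $v$. Their pages are lines in direction $u$, and such lines lie *inside* the hyperplane. Every page that is fetched is therefore used in full.

### 3.2 FROM ONE DIGIT TO ANY REARRANGEMENT

Lemma 3.2 enlarges pages by a factor of about $s^m$ to reach only $s$ destinations, which is far too much. We next reach $s^\lambda$ destinations with only $O(\sqrt{\lambda m})$ nested exchanges.

An array $Y$ is a *rearrangement* of $X$ if it is obtained by a bijection of the index sets. It is *balanced* if the number of entries that a page of $X$ sends to a page of $Y$ is the same for all pairs of pages.

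**Lemma 3.3** (Balanced rearrangements). *For every integer $\kappa\ge1$ and $\eta\in(0,1/2]$ there are an integer $\lambda$ and a number $\Lambda=\exp(O(\kappa\log^3(\kappa/\eta)))$ with the following property. Let $f=s^\lambda$, where $s\ge3$ is a power of three, and let $F\ge f^{1+1/\kappa}$ be a power of three. Let $X$ have $F$ pages and price $a$, and let $Y$ be a balanced rearrangement of $X$ with $f$ pages. After storing at most $\eta|X|$ parities and $O(|X|)$ words, $Y$ has price $\Lambda a$.*

This is where the two characteristics matter. The proof stores parities for polynomially many exchanges in $\lambda$, yet needs $m$ to be much smaller than $\lambda$. Both are possible because the relative rank in Lemma 3.1 is exponentially small in $m$. Over a field of odd characteristic, the entrywise product of $\Gamma$ with the Gram matrix of $V$ is the invertible matrix $mI$, so $\Gamma$ would have rank at least $|V|/m$.

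Balanced rearrangements generate all others. For $\rho=3^{\lambda j}$ with $j\ge1$, put

$$f_{\rm in}=\rho^{\kappa+3},\qquad f_{\rm mid}=\rho^{\kappa+1},\qquad f_{\rm out}=\rho^{\kappa}. \tag{2}$$

**Lemma 3.4** (Arbitrary rearrangements). *Let $h\ge0$. Let $X$ have price $a$ and $f_{\rm in}^h$ pages, whose size is a multiple of $f_{\rm mid}$. Let $Y$ be any rearrangement of $X$ with $f_{\rm out}^h$ pages. After storing at most $2h\eta|X|$ parities and $O((h+1)|X|)$ words, $Y$ has price $2\Lambda^{2h}a$.*

Algorithm 1 applies this lemma at a bounded number of page sizes. A list uses the largest of these that does not exceed its length, and very short lists use pointers.

**Algorithm 1** Building a coded layout

**Require:** base vectors in any order, a placement $A$ with $|A|\le rn$, parameters $\varepsilon,\delta$

1. Set $\kappa=\lceil6/\delta\rceil$ and $\eta=\varepsilon/(24\kappa^2r)$. Take $\lambda$ from Lemma 3.3.
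2. Let $Y$ be the concatenation of the lists, followed by one copy of every base vector. Pad it with further copies until its length $M$ is a power of three.
3. Let $X$ be $Y$ sorted by position in the base file. Store the base file, the vector identifiers of $X$ and of $Y$, and the endpoints of the lists in $Y$.
4. Take the largest $\rho$ in equation 2 with $f_{\rm in}\le M^{1/\kappa}$, and the largest $H$ with $f_{\rm in}^{H+1}\le M$.
5. For $h=0,\dots,H$, cut $X$ into $f_{\rm in}^h$ consecutive pages and $Y$ into $f_{\rm out}^h$ consecutive pages. Store the parities and tables of Lemma 3.4.

### 3.3 GUARANTEES

We state the guarantee for a single list, and then for whole queries. All proofs are in Appendix A.

**Theorem 3.5** (Constant scan overhead). *Fix $r\ge1$ and $\varepsilon,\delta\in(0,1/2]$. There are $n_0$ and*

$$C=\exp\!\Big(O\big(\delta^{-2}\log^3(r/(\varepsilon\delta))\big)\Big)$$

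*such that, for $n\ge n_0$, every placement with $|A|\le rn$ has a layout with $n^\delta$ reads and scan overhead $C$. The layout consists of the base vectors in any prescribed order, at most $\varepsilon n$ parities, and $O(rn/\delta^2)$ words.*

*Moreover, with constants depending on $r,\varepsilon,\delta$, each parity is the XOR of $O(1)$ base vectors, a list $L_j$ is decoded in $O(|L_j|)$ operations, and the layout is built in $O(n\log n)$ operations.*

Only the average number of entries per vector is bounded, so individual vectors may belong to any number of lists. Decoding is exact, and recall is therefore unchanged. For every query distribution, a query makes at most $\ell n^\delta$ reads, of expected total length at most $C\cdot\mathrm{Cost}(A)$. If $w=\omega(\log n)$, the layout occupies at most $(1+\varepsilon+o(1))nw$ bits.

**Beyond IVF.** The theorem uses nothing about vectors except that they are bit strings. In external memory with blocks of $B$ records, it retrieves a list in $O(n^\delta+|L_j|/B)$ transfers, for all $B$ at once. The same holds for range queries over a file in arbitrary order.

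**Corollary 3.6** (Range reporting). *Fix $d\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Consider a file of $n$ records of $w$ bits, each with $d$ one-word attributes. After adding $\varepsilon n$ parities and $O(n)$ words, the $T$ records whose attributes lie in any given axis-parallel box can be retrieved in full with $O(n^\delta+T/B)$ block transfers, for every $B\ge1$.*

## 4 LOWER BOUNDS

We now show that Theorem 3.5 needs coding, and that its constant must depend on $\varepsilon$.

### 4.1 SETUP

Let $n=N^2$ with $N$ prime, and identify the vectors with the points of $\mathbb F_N^2$. For $2\le r\le N$, the *line placement* $A^{(r)}$ has one list for each line in $r$ fixed directions. Every list has $\sqrt n$ vectors, every vector lies in $r$ lists, and two lists share at most one vector. We take the lists of $A^{(2)}$ to be the rows and columns.

An *uncoded* layout is a sequence of slots, each holding one base vector, and a list must read a slot for each of its members. In both results below, the decoder knows the placement and the structure of the layout for free.

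### 4.2 RESULTS

The first bound is the redundancy argument of Hellerstein et al. (2002), adapted to reads of varying length.

**Theorem 4.1** (Uncoded layouts). *An uncoded layout of $A^{(r)}$ with fewer than $rn/4$ slots, $k$ reads and scan overhead $C$ has $Ck\ge\sqrt n/144$.*

Already for $r=5$, with $1.2n$ stored vectors and $n^\delta$ reads, coding thus lowers the overhead from $\Omega(n^{1/2-\delta})$ to $O(1)$.

**Theorem 4.2** (Arbitrary encodings). *Suppose a layout of $A^{(2)}$, linear or not, has at most $(1+\varepsilon)nw$ bits, scan overhead $C$, and $k\le\sqrt n/(64C)$ reads. Then $\varepsilon\ge1/(128C^2)$.*

Playing two kinds of queries against each other to expose redundancy follows Golynski (2009). Here the bound depends on the overhead rather than on the number of reads. With $o(\sqrt n)$ reads, memory $(1+o(1))nw$ and bounded overhead cannot hold together.

### 4.3 DISCUSSION

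Up to a constant factor in the amount scanned, and $n^\delta$ reads per list, the number of lists that contain a vector can be chosen separately from the number of times it is stored. A learned placement may use any fixed average number of entries per vector while the index stores $(1+\varepsilon)n$ vectors.

**Limitations.** Both $C$ and $n_0$ are far beyond practical values. For fixed $r\ge2$ and $\delta<1/2$, the best overhead lies between $\Omega(\varepsilon^{-1/2})$ and $\exp(O(\log^3(1/\varepsilon)))$. We do not close this gap, nor determine how the overhead must depend on $r$ and $\delta$. The placement is static. Finally, all entries of a vector must be the same bit string, so the result does not cover copies quantized separately against each centroid.

## REFERENCES

Josh Alman and Ryan Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

Noga Alon. The Shannon capacity of a union. *Combinatorica*, 18(3), 1998.

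Anonymous. Learning where to store: Query-aware IVF indices. Under review at *ICLR*, 2027.

László Babai, Anna Gál, Peter Kimmel, and Satyanarayana Lokam. Communication complexity of simultaneous messages. *SIAM Journal on Computing*, 33(1), 2003.

Ziv Bar-Yossef, Yitzhak Birk, T. S. Jayram, and Tomer Kol. Index coding with side information. *IEEE Transactions on Information Theory*, 57(3), 2011.

Václav Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

Jon Bentley and Hermann Maurer. Efficient worst-case data structures for range searching. *Acta Informatica*, 13, 1980.

Qi Chen et al. SPANN: Highly-efficient billion-scale approximate nearest neighbor search. In *NeurIPS*, 2021.

Richard Cole, Kirstin Ost, and Stefan Schirra. Edge-coloring bipartite multigraphs in $O(E\log D)$ time. *Combinatorica*, 21(1), 2001.

Ernie Croot, Vsevolod Lev, and Péter Pál Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Annals of Mathematics*, 185(1), 2017.

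Zeev Dvir and Benjamin Edelman. Matrix rigidity and the Croot–Lev–Pach lemma. *Theory of Computing*, 15, 2019.

Peter Frankl and Richard Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1(4), 1981.

Alexander Golynski. Cell probe lower bounds for succinct data structures. In *SODA*, 2009.

Mayank Goswami, Riko Jacob, and Rasmus Pagh. On the I/O complexity of the k-nearest neighbors problem. In *PODS*, 2020.

Joseph Hellerstein, Elias Koutsoupias, Daniel Miranker, Christos Papadimitriou, and Vasilis Samoladas. On a model of indexability and its bounds for range queries. *Journal of the ACM*, 49(1), 2002.

John Iacono and Mihai Pătraşcu. Using hashing to solve the dictionary problem (in external memory). In *SODA*, 2012.

Hervé Jégou, Matthijs Douze, and Cordelia Schmid. Product quantization for nearest neighbor search. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33(1), 2011.

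Eyal Lubetzky and Uri Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Transactions on Information Theory*, 55(8), 2009.

Mohammad Ali Maddah-Ali and Urs Niesen. Fundamental limits of caching. *IEEE Transactions on Information Theory*, 60(5), 2014.

Kunal Mittal and Ran Raz. Block rigidity: Strong multiplayer parallel repetition implies super-linear lower bounds for Turing machines. In *ITCS*, 2021.

Karthikeyan Shanmugam, Antonia Tulino, and Alexandros Dimakis. Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs. In *ISIT*, 2017.

Josef Sivic and Andrew Zisserman. Video Google: A text retrieval approach to object matching in videos. In *ICCV*, 2003.

Philip Sun, David Simcha, Dave Dopson, Ruiqi Guo, and Sanjiv Kumar. SOAR: Improved indexing for approximate nearest neighbor search. In *NeurIPS*, 2023.

Yufei Tao. Indexability of 2D range search revisited: Constant redundancy and weak indivisibility. In *PODS*, 2012.

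Zehai Yang and Shimin Chen. RAIRS: Optimizing redundant assignment and list layout for IVF-based ANN search. *arXiv:2601.07183*, 2026.

## A PROOFS

Two of the proofs use Hoeffding's bound in the following form. Among the subsets of a $k$-element set, the number of size at most $k/2-x$, and likewise the number of size at least $k/2+x$, is at most

$$2^k e^{-2x^2/k}\qquad(x\ge0). \tag{3}$$

### A.1 THE CONSTRUCTION

**Proof of Lemma 3.1.** Write $m=4p$. There are $2^{m-2}$ sign vectors with first coordinate $1$ and an even number of entries $-1$. Let $V$ be a subset of them whose size is the largest possible power of three, so $|V|\ge2^m/12$.

For $u,v\in V$, the Hamming distance is an even number $2j$ with $0\le j\le2p-1$, and $\langle u,v\rangle=m-4j$. Consider the integer matrix with entries

$$\binom{j-1}{p-1}=\frac{(j-1)(j-2)\cdots(j-p+1)}{(p-1)!}.$$

For $j=0$ the entry is $\pm1$. For $1\le j\le 2p-1$, since $p$ is a power of two, Lucas's theorem shows that the entry is odd exactly when $p$ divides $j$. This means $j=p$, that is, $\langle u,v\rangle=0$. So the matrix reduces to $\Gamma$ modulo two.

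Each row, as a function of $v\in\{\pm1\}^m$, is a multilinear polynomial of degree less than $m/4$. By equation 3, the rational rank is at most $2^me^{-m/8}\le12e^{-m/8}|V|$. Reducing an integer matrix modulo two cannot increase its rank. □

**Proof of Lemma 3.2.** For each $v\in V$, the space $\mathbb Z_s^m$ splits into $s^{m-1}$ lines $z+\mathbb Z_sv$, each with $s$ points. There are $|V|s^{m-1}=sg$ pairs consisting of a vector $v$ and a line in direction $v$. Identify these pairs with the indices $i$.

Since $\langle v,v\rangle=m$ is invertible modulo $s$, each line in direction $v$ has exactly one point $z$ with $\langle v,z\rangle=c$ in $\mathbb Z_s$. This identifies the pairs $(i,c)$ with $V\times\mathbb Z_s^m$, and we write the array as $X(v,z,e)$. The new page $c$ consists of the entries with $\langle v,z\rangle=c$.

Apply Observation 1 to $\Gamma$ and $X(\cdot,z,e)$, for each $z$ and $e$. This gives a patch $E$ supported on at most $12e^{-m/8}|X|$ fixed positions. With $X'=X+E$, row $v$ of the equation $\Gamma X'(\cdot,z,e)=0$ gives

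$$X(v,z,e)=E(v,z,e)+\sum_{u\in V:\ \langle u,v\rangle=0}X'(u,z,e). \tag{4}$$

Store $E$ twice as in (P4), once for the old pages and once for the new ones. This takes the stated numbers of parities and words, and gives $X'$ price $a+2$ on the old pages.

Fix $c$ and an orthogonal pair $u,v$. The hyperplane $\{z:\langle v,z\rangle=c\}$ has $s^{m-1}$ points and is invariant under adding $u$. It is therefore a union of $s^{m-2}$ lines in direction $u$. So the entries $X'(u,z,e)$ needed for this pair fill exactly $s^{m-2}$ old pages.

Over all pairs, equation 4 computes the new page $c$ from one new page of $E$ and at most $|V|^2s^{m-2}=|V|g$ old pages of $X'$. A new page is $g$ times as large as an old one. The price is thus at most $|V|(a+2)+2\le2^ma$. □

**Proof of Lemma 3.3.** Let $m\ge4$ be the least power of two with $52\kappa^3m^5e^{-m/8}\le\eta$. Then $m=O(\log(\kappa/\eta))$. Set

$$D=\kappa m^2,\qquad\lambda=2\kappa^2m^3,\qquad\Lambda=11\big(\lambda(2^m+1)\big)^D.$$

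The choice of $m$ gives $\lambda\le e^{m/8}$, so $\Lambda=\exp(O(\kappa m^3))$, as claimed.

Take $g$ from Lemma 3.2. It is a power of three, and $g^D\le s^{2mD}=f^{1/\kappa}$. Hence $fg^D$ divides $F$. Split the pages of $X$ into groups of $fg^D$. We treat each group separately, and at the end merge the results that belong to the same page of $Y$, using (P1). So we may describe the construction for $F=fg^D$.

*Step 1: reduction to a transposition.* Label the pages of $X$ by $(x,\sigma)\in\mathbb Z_s^\lambda\times[g]^D$, and the pages of $Y$ by $y\in\mathbb Z_s^\lambda$. Sort each page of $X$ by destination, using (P3). Since $Y$ is balanced, the result can be written as $X(x,\sigma,y,e)$, where $y$ is the destination and $e$ ranges over a fixed set. It has price $a+1$.

For $0\le j\le D$, a *level-$j$ page* is obtained by fixing $x$ and $\sigma_{j+1},\dots,\sigma_D$. The given pages are those of level 0. Let $U_i$ be the operator on arrays that swaps the indices $x_i$ and $y_i$, and let $U=U_1\cdots U_\lambda$. The level-$D$ pages of $UX$ are the pages of $Y$, up to their internal order.

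*Step 2: truncation.* The operators $\partial_i=I+U_i$ commute, and $U_i=I+\partial_i$. Writing $\partial_S=\prod_{i\in S}\partial_i$, we have

$$U=\sum_{|S|\le D}\partial_S+\Psi,\qquad\Psi=\sum_{|S|>D}\partial_S.$$

We bound the rank of $\Psi$ over $\mathbb F_2$ on each orbit of the swaps. The orbit of $(x,\sigma,y,e)$ is a cube $\{0,1\}^k$, where $k\le\lambda$ counts the $i$ with $x_i\ne y_i$. View functions on this cube as multilinear polynomials. Then $\partial_i$ is a partial derivative if $x_i\ne y_i$, and is zero otherwise. So $\Psi$ lowers degree by more than $D$, and vanishes if $k\le D$.

If $k>D$, the image of $\Psi$ lies in the span of two families: the images of the monomials of degree above $(k+D)/2$, and the monomials of degree below $(k-D)/2$. By equation 3, its dimension is at most

$$2\cdot2^ke^{-D^2/(2k)}\le2\cdot2^ke^{-D^2/(2\lambda)}=2e^{-m/4}\,2^k.$$

Observation 1, applied on each orbit, gives a patch $E$ supported on at most $2e^{-m/4}|X|$ fixed positions, such that $X'=X+E$ satisfies $\Psi X'=0$. Therefore

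$$UX=UE+\sum_{|S|\le D}\partial_SX'. \tag{5}$$

Store $E$ by level-0 pages and $UE$ by level-$D$ pages. Then $UE$ has price 2 at level $D$, and $X'$ has price $a+3\le4a$ at level 0.

*Step 3: one swap uses one level.* Let $1\le j\le D$, and let $W$ be an array on the same index set, with price $a'$ at level $j-1$. Fix the digits of $x$ other than $x_i$, and fix $\sigma_{j+1},\dots,\sigma_D$. There are $sg$ level-$(j-1)$ pages with these values, indexed by $(x_i,\sigma_j)$.

The corresponding level-$j$ page of $U_iW$ with $x_i=c$ consists of the entries of those pages that have $y_i=c$. This is the situation of Lemma 3.2, with the remaining indices in the role of $e$. Applying it for all choices of the fixed digits gives $U_iW$ price $2^ma'$ at level $j$, for at most $24e^{-m/8}|X|$ parities.

*Step 4: sharing the swaps.* Equation 5 has too many terms to give each its own parities. Instead, for $0\le i\le\lambda$ and $0\le j\le D$, define

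$$W_{i,j}=\sum_{S\subseteq[i],\ |S|=j}\partial_SX'.$$

Then $W_{i,0}=X'$. For $j\ge1$, splitting according to the largest element of $S$ gives

$$W_{i,j}=\sum_{k=1}^{i}\big(W_{k-1,j-1}+U_kW_{k-1,j-1}\big). \tag{6}$$

Apply Step 3 once to each of the $\lambda D$ arrays $U_kW_{k-1,j-1}$. The arrays $W_{i,j}$ themselves are not stored. By equation 6, (P1), (P2) and induction on $j$, every $W_{i,j}$ has price

$$a_j=4a\big(\lambda(2^m+1)\big)^j$$

at level $j$. Equation 5 says that $UX=UE+\sum_{j=0}^DW_{\lambda,j}$. So $UX$ has price $2+\sum_ja_j\le2+2a_D$ at level $D$. One more use of (P3) gives $Y$ price $3+2a_D\le\Lambda a$.

*Step 5: storage.* The number of parities, divided by $|X|$, is at most

$$4e^{-m/4}+24\lambda De^{-m/8}\le52\kappa^3m^5e^{-m/8}\le\eta.$$

The two reordering tables take $2|X|$ words. Every page has at least $f\ge3^\lambda\ge\lambda D+1$ entries, so the addresses take at most $(2\lambda D+2)|X|/f\le2|X|$ words. □

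**Proof of Lemma 3.4.** Both $f_{\rm mid}$ and $f_{\rm out}$ are $\lambda$-th powers of powers of three. Moreover $f_{\rm in}\ge f_{\rm mid}^{1+1/\kappa}$ and $f_{\rm mid}=f_{\rm out}^{1+1/\kappa}$. So Lemma 3.3 applies from $f_{\rm in}$ pages to $f_{\rm mid}$ pages, and from $f_{\rm mid}$ pages to $f_{\rm out}$ pages.

We use induction on $h$. For $h=0$ both arrays have one page, and (P3) gives price $a+1\le2a$.

For $h\ge1$, form the bipartite multigraph with one edge per entry, joining its page in $X$ to its page in $Y$. All degrees are multiples of $f_{\rm mid}$. Split each vertex into vertices of degree $f_{\rm mid}$. By König's theorem, the resulting regular bipartite multigraph has a proper edge coloring with $f_{\rm mid}$ colors. Every page of $X$ and every page of $Y$ then contains all colors equally often.

Divide the pages of $X$ into groups of $f_{\rm in}$, and those of $Y$ into groups of $f_{\rm out}$. Proceed in three stages.

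1. In each group of $X$, form one page per color. This is a balanced rearrangement from $f_{\rm in}$ pages to $f_{\rm mid}$ pages, so Lemma 3.3 applies.
2. Each color now occupies $f_{\rm in}^{h-1}$ pages, whose size is still a multiple of $f_{\rm mid}$. Rearrange it into $f_{\rm out}^{h-1}$ pages, one per group of $Y$. These pages have equal sizes, so the induction hypothesis applies.
3. Each group of $Y$ now has one page per color. Passing to its $f_{\rm out}$ true pages is a balanced rearrangement, so Lemma 3.3 applies again.

The price is multiplied by at most $\Lambda\cdot2\Lambda^{2h-2}\cdot\Lambda$. In each stage the arrays treated have total size $|X|$. So stages 1 and 3 add at most $2\eta|X|$ parities and $O(|X|)$ words to those of stage 2. □

**Proof of Theorem 3.5.** Run Algorithm 1. We have $n\le M\le6rn$. Consecutive admissible values of $f_{\rm in}$ differ by the constant factor $3^{\lambda(\kappa+3)}$. For large $n$, it follows that $M^{1/(2\kappa)}\le f_{\rm in}\le M^{1/\kappa}$, and hence $H+1\le2\kappa$.

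*Prices.* At scale $h$, the pages of $X$ and $Y$ have sizes

$$b_h=M/f_{\rm in}^h,\qquad B_h=M/f_{\rm out}^h=b_h\rho^{3h}.$$

The number $b_h$ is a power of three and at least $f_{\rm in}$, so it is a multiple of $f_{\rm mid}$. Use the read length $b=b_h$, which divides all later page sizes at this scale.

The array $X$ is sorted and contains every base vector. So a page of $X$ uses at most $b_h$ consecutive vectors of the base file. One read of identifiers and one read of the base file produce it, and $X$ has price 2. By Lemma 3.4, $Y$ has price $a=4\Lambda^{4\kappa}$ at every scale.

*Storage.* The number of parities is at most $\sum_{h\le H}2h\eta M\le4\kappa^2\eta\cdot6rn=\varepsilon n$. The number of words is $O(\kappa^2M)=O(rn/\delta^2)$.

*Reading a list.* Since $f_{\rm in}^h\le M$, we have $\rho^{3h}\le M^{3/\kappa}$. The maximality of $H$ gives $b_H<f_{\rm in}^2\le M^{2/\kappa}$, so $B_H\le M^{5/\kappa}$.

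For a list $L$, first read its endpoints and its identifiers. These are two reads, of total length at most $3|L|$. If $|L|<B_H$, fetch its vectors one at a time from the base file. This takes at most $M^{5/\kappa}$ reads, of total length $|L|$.

Otherwise take the least $h$ with $B_h\le|L|$, so that $|L|\le f_{\rm out}B_h$. The list meets at most $3|L|/B_h$ pages of $Y$. By equation 1, these need at most $3a|L|/b_h$ reads of length at most $b_h$. Their total length is at most $3a|L|$, and their number is at most

$$3a\,f_{\rm out}\,\rho^{3h}\le3aM^{4/\kappa}.$$

Since $5/\kappa<\delta$ and $M\le6rn$, both cases use at most $n^\delta$ reads for large $n$. The overhead is at most $3a+3=\exp(O(\kappa^2\log^3(\kappa/\eta)))$, which is the stated bound.

*Running time.* The parameters $m,\lambda,D,H$ are bounded independently of $n$. Counting parallel groups together, the construction has a bounded number of arrays of size $M$. Observation 1 is applied only to matrices of bounded size. So each entry of each array, and in particular each parity, is an XOR of $O(1)$ base vectors.

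An index has a bounded number of digits, so index computations and tests for patch positions take $O(1)$ operations. Each table has one word per entry or per page, so its items are located by arithmetic. A page of size $\beta$ is computed in $O(\beta)$ operations from earlier pages of total size $O(\beta)$, and the recursion has bounded depth. Decoding therefore takes $O(|L|)$ operations.

Building takes $O(M)$ operations besides sorting and edge coloring. A bipartite multigraph with $E$ edges and maximum degree $\Delta$ can be edge-colored with $\Delta$ colors in time $O(E\log\Delta)$ (Cole et al., 2001). The total is $O(n\log n)$. □

**Proof of Corollary 3.6.** We use the multilevel ranges of Bentley & Maurer (1980), and may assume that $n$ is large. Replace each attribute by its rank in $\{0,\dots,n-1\}$, breaking ties arbitrarily. Put $k=\lceil3d/\delta\rceil$ and $F=\lceil n^{1/k}\rceil$. Call the intervals $[iF^j,(i+1)F^j)$ with $0\le j<k$ *canonical*.

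Make one list for each product of $d$ canonical intervals that contains a record. Every record lies in $k^d$ lists. Every interval of ranks is a disjoint union of at most $2kF$ canonical intervals. So the answer to a query is a disjoint union of at most $(2kF)^d=O(n^{\delta/3})$ lists. Each is located by binary search in tables of $O(n)$ words.

Apply Theorem 3.5 with $r=k^d$ and with $\delta/3$ in place of $\delta$. The lists need $O(n^{2\delta/3})$ reads of total length $O(T)$, and a read of length $x$ touches at most $x/B+2$ blocks. □

### A.2 THE LOWER BOUNDS

**Proof of Theorem 4.1.** Necessarily $C\ge1$. Suppose $Ck<N/144$. Cut the slots into consecutive pages of size $\beta=\lceil CN/k\rceil\le2CN/k$, the last possibly shorter. The reads of a list touch at most $CN/\beta+2k\le3k$ pages.

Put $\tau=N/(6k)$, and call a list *rich* in a page if the page holds at least $\tau$ distinct vectors of the list. The pages that a list reads, and in which it is not rich, supply at most $N/2$ of its vectors. Summing over the $rN$ lists, the intersections of lists with pages in which they are rich have total size at least $rn/2$.

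Consider a page with $\beta'\le\beta$ slots and $j\le\tau+1$ lists that are rich in it, with intersections of sizes $x_1,\dots,x_j$. Two lists share at most one vector, so

$$\beta'\ge\sum_ix_i-\binom j2\ge\sum_ix_i-\frac{j\tau}{2}\ge\frac12\sum_ix_i. \tag{7}$$

If some page had $\lceil\tau\rceil$ rich lists, equation 7 would give $2CN/k\ge\tau^2/2$, that is, $Ck\ge N/144$. So every page has fewer, and equation 7 applies to all of its rich lists together. Summing over pages shows that there are at least $rn/4$ slots, a contradiction. □

**Proof of Theorem 4.2.** Let the vectors $X(x,c)$, for rows $x$ and columns $c$, be independent and uniform. Let $Z$ be the stored string, and write $Z_T$ for its restriction to a set $T$ of bit positions. With $\mathsf H$ denoting entropy in bits, $\mathsf H(Z)=nw$. Also $C\ge1$. Let $R_x$ be the set of positions read by row $x$.

*Few rows and columns read a common position.* Call a position *heavy* if it is read by more than $8C$ rows or by more than $8C$ columns, and *light* otherwise. The rows read at most $Cnw$ bits in total, as do the columns. So at most $nw/4$ positions are heavy.

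Let $K_x$ be the set of columns that read a light position of $R_x$. If two ranges share a light position, then they share the first light position of the range that starts later. There are at most $2Nk$ ranges, and the first light position of each is read by at most $8C$ lists of the other kind. Hence

$$\sum_x|K_x|\le16CNk\le n/4. \tag{8}$$

*Revealing random columns.* Choose a set $S$ of columns, each independently with probability $\theta=1/(4C)$. Let $T$ consist of the heavy positions and all positions read by columns in $S$. Then

$$\mathbb E|T|\le nw/4+\theta Cnw=nw/2. \tag{9}$$

All entropies below are taken for fixed $S$. Define the deficit of row $x$ by

$$\Delta_x=|R_x\setminus T|-\mathsf H(Z_{R_x\setminus T}\mid Z_T).$$

We bound the total deficit from both sides, using the chain rule as in the proof of Shearer's inequality.

*Upper bound.* For $i\notin T$, let $d_i=1-\mathsf H(Z_i\mid Z_T,Z_{<i})\ge0$. The chain rule gives

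$$\sum_{i\notin T}d_i\le(1+\varepsilon)nw-|T|-\mathsf H(Z)+\mathsf H(Z_T)\le\varepsilon nw.$$

Conditioning does not increase entropy, so $\Delta_x\le\sum_{i\in R_x\setminus T}d_i$. Every position outside $T$ is light. Therefore

$$\sum_x\Delta_x\le8C\varepsilon nw. \tag{10}$$

*Lower bound.* Put $T_x=T\cap R_x$ and $W_x=(X(x,c))_{c\in S\setminus K_x}$. The column decoders determine $W_x$ from $Z_T$, and the decoder of row $x$ determines it from $Z_{R_x}$. Hence

$$\mathsf H(Z_{R_x\setminus T}\mid Z_T)\le\mathsf H(Z_{R_x\setminus T}\mid Z_{T_x},W_x)=\mathsf H(Z_{R_x\setminus T}\mid Z_{T_x})-\mathsf H(W_x\mid Z_{T_x}),$$

which gives $\Delta_x\ge\mathsf H(W_x\mid Z_{T_x})$.

The set $T_x$ depends only on $S\cap K_x$. Fix this intersection. Each column outside $K_x$ still belongs to $S$ with probability $\theta$. Expand $\mathsf H(W_x\mid Z_{T_x})$ by the chain rule, and in each term condition also on all earlier entries of row $x$ outside $K_x$. This shows that its expectation is at least

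$$\theta\,\mathsf H\big((X(x,c))_{c\notin K_x}\mid Z_{T_x}\big)\ge\theta\big(\mathsf H(X(x,\cdot)\mid Z_{T_x})-|K_x|w\big).$$

For every $S$ we have $\sum_x\mathsf H(X(x,\cdot)\mid Z_{T_x})\ge\mathsf H(X\mid Z_T)\ge nw-|T|$. Taking expectations, and using equations 8 and 9,

$$\mathbb E\sum_x\Delta_x\ge\theta\Big(nw-\frac{nw}2-\frac{nw}4\Big)=\frac{nw}{16C}.$$

Together with equation 10, this gives $\varepsilon\ge1/(128C^2)$. □
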